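\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[cm]{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\tPhi}{\tilde{\Phi}}

\title{Sharp limits for post-selection interval estimation of signal sizes\\ in non-Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{RTT} gave truncated Gaussian confidence intervals for the means selected from a Gaussian sample by the Benjamini-Hochberg procedure. We determine how far their conditional coverage guarantee extends when each of the $n$ independent sample elements is a $t$-statistic, built from $m$ replicates with a bounded standardized $p$th moment, $2<p\le 3$. The Studentized intervals are asymptotically exact if $\log n\ll m^{1-2/p}$, but their worst case conditional coverage tends to zero if $m^{1-2/p}\ll\log n\ll m$. The cause is the pooling of the two signs. Conditioning on the sign as well restores exactness, uniformly in the signal size, whenever $\log n\ll m^{2(p-2)/(p-1)}$. With three moments, this moves the limit from $m^{1/3}$ to $m$.

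We prove a matching lower bound. When $\log n\gg m^{2(p-2)/(p-1)}$, every conditionally valid interval must, in the worst case, be unboundedly many standard errors long, even for an element far above the selection threshold. For $\log n\ll m$, the optimal length for elements that clear the threshold by at least one unit has exact order $1+(\log n)^{(p-1)/4}m^{-(p-2)/2}$ standard errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large study usually reports only its most significant effects, and intervals for them have to allow for that choice. \citet{RTT} give an exact solution when the data are independent Gaussians with known variance. After thresholding, top-$K$ or Benjamini-Hochberg selection, each selected element is a Gaussian truncated to two half lines. Inverting this distribution gives an interval with exact coverage conditional on selection.

In practice the sample elements are rarely Gaussian. More often they are $t$-statistics. We therefore consider independent observations
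\begin{equation}\label{eq:model}
X_{ij}\sim F_i,\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where $F_i$ has mean $\mu_i$ and is otherwise unknown, apart from a bound on its standardized $p$th moment for some $2<p\le3$. Row $i$ is selected when its $t$-statistic $y_i$ exceeds a threshold $\lambda$ in absolute value. For sparse signals and $\log n\ll m$, the threshold is about $\sqrt{2\log n}$. Selection is then a rare event, and the central limit theorem says nothing about the distribution conditional on it. We ask how large $n$ may be before the truncated Gaussian intervals fail, and how large it may be before every method of comparable length fails.

A rough calculation suggests the answer to the second question. Suppose $y_i$ is near $\lambda$. A replicate lying $z$ standard deviations from the mean inflates the estimated standard error, and so lowers $y_i$ by about $\lambda z^2/(2m)$. Selection thus favours rows that are short of replicates at distance $z\approx\sqrt{m/\lambda}$. The moment bound lets such replicates have probability $z^{-p}$ and contribute $z^{1-p}$ standard deviations to the mean. In standard errors, this contribution is
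\begin{equation}\label{eq:B}
B(\lambda)=\frac{\lambda^{(p-1)/2}}{m^{(p-2)/2}} .
\end{equation}
This is a second winner's curse, acting through the denominator of the $t$-statistic. We show that it cannot be corrected, and that for $\lambda\ll\sqrt m$ it is the only obstacle. Put
\[
\lambda_{TN}=m^{(p-2)/(2p)},\qquad \lambda_*=m^{(p-2)/(p-1)},
\]
so that $B(\lambda_*)=1$. For $p=3$ these are $m^{1/6}$ and $m^{1/2}$. Our results, for a fixed threshold or the Benjamini-Hochberg procedure, are as follows.
\begin{enumerate}
\item If $\lambda\gg\lambda_*$, no conditionally valid interval has a length of boundedly many standard errors, even for elements far above the threshold. For $\lambda\ll\sqrt m$ the optimal length for such elements has order $1+B(\lambda)$.
\item If $\lambda\ll\lambda_*$, the truncated Gaussian interval that also conditions on the sign is asymptotically exact, uniformly over all signal sizes.
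\item The interval of \citet{RTT}, which pools the signs, is asymptotically exact if $\lambda\ll\lambda_{TN}$. Its worst case coverage tends to zero if $\lambda_{TN}\ll\lambda\ll\sqrt m$.
\end{enumerate}

Section~\ref{sec:previous} discusses earlier work. Section~\ref{sec:setup} defines the selection procedures and the intervals. The lower bound is in Section~\ref{sec:lower}, and the intervals attaining it are in Section~\ref{sec:upper}. Section~\ref{sec:signs} examines the pooling of signs, and Section~\ref{sec:discussion} concludes. Proofs are in the appendices.

\section{Previous work}\label{sec:previous}

Three lines of research bear on the problem: conditional inference, the calibration of many $t$-tests, and lower bounds under moment conditions.

\subsection{Conditional inference}
The truncated Gaussian pivot used here is that of \citet{LSST}. \citet{WFB} construct other intervals from the same conditional distribution. For Gaussian data there is good reason to pool the signs, since intervals that condition on them have infinite expected length \citep{KL}.

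Without normality, \citet{TRTW} prove asymptotic validity in fixed dimension, and \citet{TT17} allow the dimension to grow under regularity conditions on the selection events. The closest negative result is Theorem 12 of \citet{TRTW}, a many means example in which the pivot is not asymptotically uniform when $\log n/m\to\infty$. It concerns one pivot, and does not locate the point at which that pivot starts to fail.

The closest positive result is that of \citet{Pan}, who follows \citet{TT18} in smoothing the selection by randomization or held out data. She uses Stein's method to treat rare selection events, at distance $o(\sqrt m)$ from the mean, for standardized sums with an exponential moment. We use Stein's method too, but with a hard threshold, an estimated variance and at most three moments.

\subsection{Calibration of many $t$-tests}
The null tail of a $t$-statistic is asymptotically Gaussian up to $o(\lambda_{TN})$ \citep{JSW}, and its logarithm is so up to $o(\sqrt m)$ \citep{Shao}. With four moments, \citet{LS} show that the Benjamini-Hochberg procedure with Gaussian or Student calibration has a phase transition at $\log n\asymp m^{1/3}$. Bootstrap calibration reaches $\log n=o(m^{1/2})$ under stronger tail conditions \citep{FHY, LS}. These results concern the null distribution. An interval must also cover signals near the threshold, and those are the signals that determine $\lambda_*$.

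\subsection{Lower bounds under moment conditions}
Moving a mean with an atom too rare to be observed is an idea of \citet{BS}. Versions of it give lower bounds for unconditional intervals at high confidence levels \citep{DLLO, HMN}, and we use it in Section~\ref{sec:signs}. The bound in Section~\ref{sec:lower} needs a different mechanism. There the atom is observed many times, but selection fixes its count, which then says almost nothing about its probability.

\section{Post-selection intervals for Studentized means}\label{sec:setup}

Fix $2<p\le3$, $M\ge2$ and $\alpha,q\in(0,1)$. Let $\FF$ be the class of distributions with mean $\mu\in\mathbb R$, variance $\sigma^2\in(0,\infty)$ and $\EE|X-\mu|^p\le M\sigma^p$. It contains all nondegenerate Gaussians. In \eqref{eq:model} we assume $F_i\in\FF$ and write
\[
s_i^2=\frac1m\sum_{j=1}^m(X_{ij}-\bar X_i)^2,\qquad \se_i=\frac{s_i}{\sqrt m},\qquad y_i=\frac{\bar X_i}{\se_i},
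\]
with $y_i=0$ if $s_i=0$. We drop the index when discussing one row. All limits are as $m\to\infty$, and $n$ and the thresholds may depend on $m$. We write $a\ll b$ for $a=o(b)$, and $\tPhi=1-\Phi$.

\subsection{The selection procedures}
The selected set is $E=\{i:|y_i|>\hat\lambda\}$. Let $|y|_{(1)}\ge\dots\ge|y|_{(n)}$. As in \citet{RTT}, there are three choices of threshold.
\begin{itemize}
\item A fixed threshold, $\hat\lambda=\lambda$.
\item Top-$K$ selection, $\hat\lambda=|y|_{(K+1)}$.
\item The $BH(q)$ procedure of \citet{BH}, applied to two-sided $t$-tests. Let $t_k$ satisfy $\PP(|y|>t_k)=qk/n$ for a $N(0,1)$ row. Then $\hat\lambda=t_k$ for the largest $k$ with $|y|_{(k)}>t_k$, and $\hat\lambda=t_1$ if there is none.
\end{itemize}
For $BH(q)$ we write $\lambda=t_1$, so that $\hat\lambda\le\lambda$. The null density of $y$ is proportional to $(1+x^2/m)^{-m/2}$, which gives $m\log(1+\lambda^2/m)\sim2\log n$ as $n\to\infty$. Thus $\lambda^2\sim 2\log n$ if $\log n\ll m$, and $\lambda\gg\sqrt m$ if $\log n\gg m$.

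Let $\lambda_i$ be the threshold obtained on replacing $y_i$ by $\infty$. It depends only on the other rows. For each of the three procedures, $i\in E$ exactly when $|y_i|>\lambda_i$. On that event $\hat\lambda=\lambda_i$, and $E$ is determined by the other rows. Conditioning on those rows therefore leaves a single row and a fixed threshold.

\subsection{Two truncated Gaussian intervals}
For $y>\hat\lambda$, define
\begin{equation}\label{eq:pivots}
U^{S}(y,\nu)=\frac{\tPhi(y-\nu)}{\tPhi(\hat\lambda-\nu)},\qquad
U^{TN}(y,\nu)=\frac{\tPhi(y-\nu)}{\tPhi(\hat\lambda-\nu)+\tPhi(\hat\lambda+\nu)} .
\end{equation}
For $y<-\hat\lambda$, replace $(y,\nu)$ by $(-y,-\nu)$. Each pivot gives an interval
\[
\{\mu:\ \alpha/2\le U(y,\mu/\se)\le1-\alpha/2\}.
\]
We call these $I^S$ and $I^{TN}$. The first conditions on the sign of $y$. The second is the interval of \citet{RTT}, with the standard error estimated.

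Both have length at most $C_\alpha\,\se$ whenever $|y|\ge\hat\lambda+1$. Indeed, for $y\ge\hat\lambda+1$ both pivots lie between $\tPhi(y-\nu)$ and $\tPhi(y-\nu)/\tPhi(y-\nu-1)$, which confines $y-\nu$ to a bounded set.

\subsection{Conditional coverage}
Call an interval $I$, computed from one row and its threshold, \emph{exact up to $\lambda$} if
\[
\sup_{F\in\FF}\ \sup_{0\le\lambda'\le\lambda}\ \Big|\PP\big(\mu\in I\ \big|\ |y|>\lambda'\big)-(1-\alpha)\Big|\to0,
\]
where $I$ uses the threshold $\lambda'$. Call it \emph{valid up to $\lambda$} if the same probability is at least $1-\alpha-o(1)$, uniformly.

After any of the three procedures, an interval that is exact up to $\lambda$ has coverage $1-\alpha+o(1)$ conditional on $E$ and $\hat\lambda$, whenever $\hat\lambda\le\lambda$. Weighting by $1/|E|$ and summing over rows shows that its false coverage rate \citep{BY} is
\[
\alpha\,\PP(E\ne\emptyset)+o(1)+O\big(\PP(\hat\lambda>\lambda)\big).
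\]
The last term is zero for a fixed threshold and for $BH(q)$.

\section{An asymptotic lower bound on interval length}\label{sec:lower}

Our first result applies to every interval. The interval may use the entire array, may be randomized, and may depend on $p$ and $M$. We write $|I|$ for its length.

\begin{theorem}\label{theo:lower}
Select by a fixed threshold or by $BH(q)$, and suppose $\lambda\gg\lambda_*$. Put $\bar\lambda=\min(\lambda,m^{2/3})$ and let $0\le\ell\ll B(\bar\lambda)$. Let $F_2=\dots=F_n=N(0,1)$. For every sequence of intervals $I$ there are three-point distributions $F_1\in\FF$ such that
\[
\PP\big(\mu_1\in I\ \text{ and }\ |I|\le\ell\,\se_1\ \big|\ 1\in E\big)\to0 ,
\]
while $y_1-\hat\lambda\to\infty$ in probability given $1\in E$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Note that $B(\bar\lambda)\to\infty$. An interval with conditional coverage $1-\alpha$ over $\FF$ must therefore be longer than $\ell$ standard errors with conditional probability at least $1-\alpha-o(1)$. On the other hand, an interval that is $O(\se)$ long whenever $|y|\ge\hat\lambda+1$ has worst case coverage tending to zero. This includes $I^S$, $I^{TN}$ and every widening of them by a constant factor.

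In the example the selected element clears the threshold by a diverging margin, so Gaussian theory would apply almost no correction. Nor does the example rely on an exceptionally rare selection event. The proof shows that $\PP(1\in E)\ge e^{-o(\lambda)}$. For $\lambda\ll\sqrt m$ this is far larger than the probability $e^{-(1+o(1))\lambda^2/2}$ that a Gaussian null exceeds $\lambda$.

\section{Intervals attaining the bound}\label{sec:upper}

Below $\lambda_*$ no new method is needed.

\begin{theorem}\label{theo:sign}
If $\lambda\ll\lambda_*$, then $I^S$ is exact up to $\lambda$.
\end{theorem}

The interval $I^S$ does not depend on $p$ or $M$, so it reaches the boundary of Theorem~\ref{theo:lower} for all $p\in(2,3]$ at once. Lattice distributions are allowed. With three moments and $BH(q)$ selection, the condition is just $\log n=o(m)$.

Beyond $\lambda_*$, a widened interval attains the order in Theorem~\ref{theo:lower}.

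\begin{theorem}\label{theo:wide}
There is a constant $C=C(p,M)$ such that, if $\lambda\ll\sqrt m$, the interval
\[
\bar X\ \pm\ \frac{C}{\alpha}\cdot\frac{1+B(\hat\lambda)}{\min(1,|y|-\hat\lambda)}\ \se
\]
is valid up to $\lambda$.
\end{theorem}

A length of order $\se$ is already necessary for Gaussian rows with very large means, where selection has probability tending to one. Hence, for $\lambda\ll\sqrt m$, the smallest length that a valid interval can guarantee on $\{|y|\ge\hat\lambda+1\}$ has exact order $\{1+B(\lambda)\}\,\se$.

In the range of Theorem~\ref{theo:sign}, the Gaussian approximation to the selection probability can be wrong by an unbounded factor. For light tailed sums with known variance, such factors cancel in a ratio of nearby tails, by Cram\'er's expansion \citep{Petrov}. That expansion is not available here. Indeed, for a signal near the threshold, the fluctuations of $y$ may come mostly from $s$. Our proofs use a Stein identity whose error is small relative to the selection probability. They rest on the following lemma, which says that no value of a single replicate is made much more likely by selection.

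\begin{lemma}\label{lemma:one}
Suppose $\lambda\ll\sqrt m$. There is $C=C(p,M)$ such that the following hold for large $m$, uniformly over $F\in\FF$ and $A=\{|y|>\lambda'\}$ with $0\le\lambda'\le\lambda$:
\begin{enumerate}
\item[(a)] $\PP(A)\ge\exp\{-24(1+\lambda')^2\}$;
\item[(b)] $\PP(X_1\in D\mid A)\le C\,F(D)+e^{-m/C}$ for every Borel set $D$;
\item[(c)] $s/\sigma\to1$ in probability given $A$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma} and the two theorems in Appendix~\ref{app:upper}.

\section{A pitfall of pooling the signs}\label{sec:signs}

The two pivots in \eqref{eq:pivots} differ by a factor, the Gaussian probability of the observed sign given selection. This factor compares the right tail of $y$ with its left tail. Errors of approximation do not cancel in that comparison.

\begin{theorem}\label{theo:TN}
\begin{enumerate}
\item[(a)] If $\lambda\ll\lambda_{TN}$, then $I^{TN}$ is exact up to $\lambda$.
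\item[(b)] Select by a fixed threshold or by $BH(q)$, and suppose $\lambda_{TN}\ll\lambda\ll\sqrt m$. Let $F_2=\dots=F_n=N(0,1)$. There are $F_1\in\FF$ with $\PP(\mu_1\in I^{TN}\mid1\in E)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:TN}. In the example, a weak positive signal is almost always selected with a negative sign. The pooled pivot treats that sign as strong evidence and excludes the true mean. With a fixed threshold, give all rows this distribution and take $n\ge\exp\{25(1+\lambda)^2\}$. By Lemma~\ref{lemma:one}(a), the false coverage rate of $I^{TN}$ then tends to one.

Light tails do not remove the problem. Let the errors have a fixed distribution with unit variance, finite fourth moment and skewness $\beta>0$, for instance the centred exponential. Take the fixed threshold $\lambda=Lm^{1/6}$ and the signal $\sqrt m\mu=\log(2/\alpha)/(2\lambda)$. We show at the end of Appendix~\ref{app:TN} that
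\begin{equation}\label{eq:skew}
\limsup\ \PP\big(\mu\in I^{TN}\ \big|\ |y|>\lambda\big)\le\frac2\alpha\exp\Big(-\frac{2\beta L^3}{3}\Big).
\end{equation}
On the same data, the coverage of $I^S$ tends to $1-\alpha$.

\section{Discussion}\label{sec:discussion}

With three moments and Benjamini-Hochberg selection, the conditional guarantee of \citet{RTT} survives up to $\log n=o(m^{1/3})$. Conditioning on the sign extends it to $\log n=o(m)$, and no interval of comparable length works when $\log n\gg m$. Pooling the signs avoids very long intervals in the Gaussian model, but at a large cost in robustness.

The very long intervals can be avoided in another way. Remove from $I^S$ the points with ${\rm sign}(y)\,\mu/\se<-(1+\hat\lambda)\log m$. The length is then always $O((1+\hat\lambda)\log m)$ standard errors, and Theorem~\ref{theo:sign} still holds. By Lemma~\ref{lemma:one}(c), only signals with $\sqrt m|\mu|/\sigma\gg1+\hat\lambda$ can be affected, and these have the correct sign with probability tending to one.

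Our results have limits. Rows are independent throughout. The lower bound concerns conditional coverage, and is not claimed for procedures that control only the false coverage rate. At $\lambda\asymp\lambda_*$ and $p<3$ we have the order of the optimal length but not its constant. If more than three moments are bounded, the positive results for $p=3$ still apply, but we do not know how far another method could go.

\appendix

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

We first show that the Benjamini-Hochberg threshold is nearly fixed when the other rows are null.

\begin{lemma}\label{lemma:BH}
Let rows $2,\dots,n$ be $N(0,1)$, and suppose $\varepsilon=12\log m/\min(\lambda^2,m)\le1/2$. Under $BH(q)$ selection, $\PP(\lambda_1<(1-\varepsilon)\lambda)\le Ce^{-cm^2}$, where $C,c>0$ depend only on $q$.
\end{lemma}

\begin{proof}
For $x\ge\lambda$, the null density of $y$ at $(1-\varepsilon)x$ exceeds that at $x$ by a factor of at least
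\[
\Big(1-\frac{\varepsilon x^2}{m+x^2}\Big)^{-m/2}\ge\exp\{\varepsilon\min(\lambda^2,m)/4\}=m^3 .
\]
So the null probability of $|y|>(1-\varepsilon)\lambda$ is at least $m^3q/(2n)$. Hence $t_k<(1-\varepsilon)\lambda$ forces $k>m^3/2\ge m^2$. The event $\lambda_1=t_k$ requires at least $k-1$ of $n-1$ independent uniform $p$-values to fall below $qk/n$. By Chernoff's bound this has probability at most $Ce^{-ck}$. Sum over $k>m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
\emph{The distributions.} Write $B=B(\bar\lambda)$. Choose integers $\omega\to\infty$ with $\omega\le\log m$ and $\omega^3(1+\ell)\ll B$. Define
\[
\kappa=\frac{\omega}{\bar\lambda},\qquad z=\sqrt{1+m\kappa},\qquad k_0=\Big\lfloor\frac{m}{\omega z^{p}}\Big\rfloor,\qquad b=\frac{k_0z}{\sqrt m}.
\]
Since $\lambda_*\ll\bar\lambda\le m^{2/3}$, we have $m^{1/6}\le z\ll\sqrt m$. Direct substitution gives
\begin{equation}\label{eq:orders}
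k_0\to\infty,\qquad k_0\kappa\to0,\qquad \lambda\kappa\ge\omega,\qquad b\sim B\omega^{-(p+1)/2},\qquad b\ll\sqrt m,\qquad b\le z^2m^{-(p-2)/6}.
\end{equation}
Put
\[
s_*^2=1+(k_0+\tfrac12)\kappa-b^2/m\to1,\qquad \sqrt m\,\mu_0=\lambda s_*-b .
\]
For $\rho\in[2,3]$, define $\pi$ by $\pi/(1-\pi)=\rho k_0/m$. Let $F_1=F^{\rho}$ put mass $\pi$ at $\mu_0+z$ and mass $(1-\pi)/2$ at each of $\mu_0\pm1$. As $\pi z^p\le3/\omega$, the variance and the $p$th absolute central moment both tend to one. So $F^\rho\in\FF$ for large $m$.

The mean $\mu(\rho)=\mu_0+z\pi$ satisfies $\sqrt m\,\mu'(\rho)\sim b$. Let $\mathcal R=\{2+1/\omega,2+2/\omega,\dots,3\}$. For large $m$, the means with $\rho\in\mathcal R$ are separated by at least $b/(2\omega\sqrt m)$, which exceeds $2\ell/\sqrt m$. All estimates below are uniform in $\rho$.

\emph{Selection is decided by a count.} Let $k=k_0+j$ be the number of replicates in row 1 equal to $\mu_0+z$. Let $\sqrt m\,N$ be the sum of the signs $\pm1$ of the other replicates, and put $u=jz/\sqrt m+N$. Then
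\[
s_1y_1=\lambda s_*+u,\qquad s_1^2-s_*^2=(j-\tfrac12)\kappa-\frac{2bu+u^2}{m}.
\]
Suppose that
\begin{equation}\label{eq:good}
-k_0\le j\le19k_0,\qquad N^2\le(|j|+1)\omega,\qquad \lambda_1\ge(1-\varepsilon)\lambda,
\end{equation}
with $\varepsilon$ as in Lemma~\ref{lemma:BH}. Note that $\varepsilon\ll\kappa$ and $|j|+1\le4|j-\frac12|$. By \eqref{eq:orders}, uniformly under \eqref{eq:good},
\[
|u|\le(|j|+1)(z/\sqrt m+\sqrt\omega)\ll|j-\tfrac12|\lambda\kappa,\qquad
2b|u|+u^2\le C(|j|+1)(b\sqrt\omega+\omega)\ll|j-\tfrac12|m\kappa .
\]
It follows that $s_1\to1$, that $y_1>0$ because $|u|\ll\lambda$, and that
\[
s_1(y_1-\lambda_1)=\lambda(s_*-s_1)+u+(\lambda-\lambda_1)s_1=-(j-\tfrac12)\lambda\kappa\{\tfrac12+o(1)\}.
\]
So under \eqref{eq:good}, row 1 is not selected if $j\ge1$. If $j\le0$, it is selected with $y_1-\hat\lambda\ge\omega/5$.

\emph{The distribution of the count.} Let $P_j$ be the binomial probability of the count $k_0+j$. Then
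\[
\frac{P_j}{P_{j-1}}=\frac{m-k+1}{m}\cdot\frac{\rho k_0}{k}.
\]
This ratio is at least $3/2$ for $j\le0$ and at most $3k_0/k$ for $j\ge1$. Hence
\[
\frac{P_j}{P_0}\le\Big(\frac23\Big)^{|j|}\ \ (j\le0),\qquad
\frac{P_j}{P_0}\le3^j\ \ (j\ge1),\qquad
\frac{P_j}{P_0}\le\frac{(3k_0)^k}{k!}\le2^{-k}\ \ (j>19k_0).
\]
Also $P_0\ge(m\pi/k_0)^{k_0}(1-\pi)^m\ge e^{-6k_0}$, and $k_0\ll\bar\lambda$.

Given $j$, the condition on $N$ in \eqref{eq:good} fails with probability at most $2e^{-(|j|+1)\omega/2}$, by Hoeffding's inequality. The condition on $\lambda_1$ fails with probability $o(P_0)$ by Lemma~\ref{lemma:BH}, and never fails for a fixed threshold. Therefore $\PP(1\in E)\ge(1-o(1))P_0$, and
\[
\frac{\PP(\text{\eqref{eq:good} fails})}{P_0}\le\sum_{j\in\mathbb Z}2\cdot3^{|j|}e^{-(|j|+1)\omega/2}+\sum_{k>20k_0}2^{-k}+o(1)\to0 .
\]
Given $1\in E$, we thus have $j\le0$ and $y_1-\hat\lambda\ge\omega/5$ with probability tending to one.

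\emph{No short interval covers.} Put
\[
c_j(\rho)=\PP\big(1\in E,\ \mu(\rho)\in I,\ |I|\le\ell\,\se_1\ \big|\ j\big).
\]
Given $j$, the distribution of the whole array does not depend on $\rho$. For $j\le0$ we have $s_1^2\le1+k_0\kappa\le4$. An interval of length at most $\ell\,\se_1$ then contains at most one of the means indexed by $\mathcal R$. So $\sum_{\rho\in\mathcal R}c_j(\rho)\le1$, and
\[
\frac1\omega\sum_{\rho\in\mathcal R}\PP_\rho\big(\mu(\rho)\in I,\ |I|\le\ell\,\se_1\ \big|\ 1\in E\big)
\le\frac{1+o(1)}{\omega}\sum_{j\le0}\Big(\frac23\Big)^{|j|}+o(1)\to0 .
\]
Choose the $\rho$ with the smallest term.
\end{proof}

\section{Proof of Lemma~\ref{lemma:one}}\label{app:lemma}

To prove uniform statements we take arbitrary sequences of distributions in $\FF$ and of thresholds, and pass to subsequences when convenient. We rename the threshold $\lambda$ and put $\Lambda=1+\lambda\ll\sqrt m$. By scaling, $\sigma=1$. Write
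\[
\xi_j=X_j-\mu,\qquad Z=\sqrt m\,\bar\xi,\qquad\delta=\sqrt m\,\mu,\qquad y=\frac{Z+\delta}{s},\qquad A_\pm=\{\pm y>\lambda\}.
\]
The moment bound gives $Z\Rightarrow N(0,1)$ and $s\to1$ in probability, unconditionally. Constants depend only on $p$ and $M$, and on the bounds assumed for test functions.

\subsection{Two crude bounds}
For fixed $b\ge1$, let $\Omega_b$ be the event that the sample means of $\xi1\{|\xi|\le b\}$, $\xi^21\{|\xi|\le b\}$ and $1\{|\xi|>b\}$ are all within $b^{-2}$ of their expectations. By Hoeffding's inequality, $\PP(\Omega_b^c)\le6e^{-c_bm}$. Put $R_b=m^{-1}\sum_j\xi_j^21\{|\xi_j|>b\}$. On $\Omega_b$, Cauchy-Schwarz gives $|\bar\xi|\le(2/b)(1+\sqrt{R_b})$. Hence, with $\epsilon_b=Mb^{2-p}+9b^{-2}$,
\begin{equation}\label{eq:omega}
\bar\xi^2\le\epsilon_b(1+R_b),\qquad|s^2-1-R_b|\le\epsilon_b(1+R_b)\qquad\text{on }\Omega_b.
\end{equation}
Fix $b_0$ with $\epsilon_{b_0}\le1/2$ and let $\Omega=\Omega_{b_0}$. On $\Omega$ we have $s\ge1/2$ and $|\bar\xi|\le s$.

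For part (a), assume $\delta\ge0$ by symmetry. Split the row into $N=\lceil9\Lambda^2\rceil$ blocks, each of size at least $m/(2N)\to\infty$. For large $m$, a block of size $l$ has $\sum\xi_j\ge\sqrt l$ and $\sum\xi_j^2\le2l$ with probability at least $1/10$, since $\tPhi(1)>1/10$. If every block does, then $Z\ge\sqrt{N/2}$ and $s^2\le2$, so $y>\lambda$ unless $s=0$. Thus
\[
\PP(A)\ge10^{-10\Lambda^2}-\PP(\Omega^c)\ge e^{-24\Lambda^2}.
\]

\subsection{Adding a replicate}
We work with a smooth version of the selection event. Let
\[
g(y)=\frac1{1+\exp\{100(\lambda^2-y^2)\}},\qquad\gamma=\EE g(y),\qquad dQ=\frac{g(y)}{\gamma}\,d\PP .
\]
As $g\ge1/2$ on $A$, we have $\gamma\ge e^{-24\Lambda^2}/2=e^{-o(m)}$. So any term that is exponentially small in $m$ is $o(\gamma)$. The function $\log g$ is increasing and $100$-Lipschitz in $y^2$. It follows that
\begin{equation}\label{eq:g}
g(y')\le Cg(y)\qquad\text{if}\quad y'^2\le y^2+1\quad\text{or}\quad|y'-y|\le1/\Lambda .
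\end{equation}
In the second case, either $g(y)\ge1/2$ or $y'^2\le y^2+3$.

Draw a further independent error $\xi_0$, and define
\[
v=\xi_0-\bar\xi,\qquad u=\frac{\sqrt m\,v}{m+1},\qquad Z^*=Z+u,\qquad s^{*2}=s^2+\frac{v^2}{m+1},\qquad y^*=\frac{Z^*+\delta}{s^*},
\]
with $y^*=0$ if $s^*=0$. Here $Z^*/\sqrt m$ is the mean of $\xi_0,\dots,\xi_m$, and $ms^{*2}$ is their sum of squares about that mean. The starred quantities are therefore symmetric in the $m+1$ errors. Since $s^{*2}\ge s^2+u^2$, Cauchy-Schwarz gives
\begin{equation}\label{eq:plusone}
y^{*2}\le\frac{(ys+u)^2}{s^2+u^2}\le y^2+1\qquad\text{if }s>0 .
\end{equation}

For a bound in the other direction, suppose that $\Omega$ holds and $|\xi_0|\le2$. Then $|v|\le5s$, so $|y^*|\ge(|y|-5/\sqrt m)/\sqrt{1+25/m}$. For large $m$ this is at least $\min(|y|,\lambda)-1/\Lambda$, and \eqref{eq:g} gives $g(y)\le Cg(y^*)$. As $\PP(|\xi_0|\le2)\ge3/4$, every function $\varphi\ge0$ satisfies
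\begin{equation}\label{eq:swap}
\EE[\varphi(\xi_1)g(y);\Omega]\le C\,\EE[\varphi(\xi_1)g(y^*)]=C\,\EE[\varphi(\xi_0)g(y^*)]\le C'\gamma\,\EE\varphi(\xi_0).
\end{equation}
The last step uses \eqref{eq:g}, \eqref{eq:plusone} and $\PP(s=0)=o(\gamma)$. In particular $\EE_Q[R_b;\Omega]\le Cb^{2-p}$. Since $b$ is arbitrary, \eqref{eq:omega} yields
\begin{equation}\label{eq:sQ}
s\to1\quad\text{and}\quad\bar\xi\to0\qquad\text{in $Q$-probability.}
\end{equation}

\subsection{A Stein identity with relative error}
Stein's method is used to obtain relative errors in \citet{CFS} and \citet{Pan}. The version below measures the error against $\gamma$, with no comparison to a Gaussian tail.

\begin{lemma}\label{lemma:stein}
Let $G(z,s)$ be locally Lipschitz and vanish unless $1/2\le s\le2$. With $g$ evaluated at $y=(z+\delta)/s$, suppose that $|G|+|G_z|\le Cg$ and $|G_s|\le C\Lambda g$.
\begin{enumerate}
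\item[(i)] For large $m$, $|\EE[ZG(Z,s)]|\le C'\{1+B(\Lambda)\}\gamma$.
\item[(ii)] Suppose also that $G$ is twice differentiable in $z$ with $|G_{zz}|\le C\Lambda g$, and that either $B(\Lambda)\to0$ or $|G|\le Cg/\Lambda$. Then $\EE[ZG(Z,s)-G_z(Z,s)]=o(\gamma)$.
\item[(iii)] In (ii), $G_z$ may jump at $y=\lambda$, provided that $\PP(|y-\lambda|\le c/\sqrt m)=o(\gamma)$ for every fixed $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=G(Z,s)$ and $G^*=G(Z^*,s^*)$. The variable $v$ is a constant multiple of the residual of $\xi_0$ in the enlarged sample. By symmetry, $\EE[vG^*]=0$. Also $\EE[vG]=-\EE[ZG]/\sqrt m$. Hence
\begin{equation}\label{eq:stein}
\EE[ZG]=\sqrt m\,\EE[v(G^*-G)] .
\end{equation}
The event $\Omega^c$ contributes at most $C\sqrt{m\PP(\Omega^c)}=o(\gamma)$ to the right side. If $s>2$, then $G=G^*=G_z=0$. So we may work on $\Omega\cap\{s\le2\}$. Let $\EE_0$ denote expectation over $\xi_0$. On this event $|\bar\xi|\le 2$, so $\EE_0|v|^p\le C$, and $\EE_0v^2=1+\bar\xi^2$.

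Move first from $(Z,s)$ to $(Z,s^*)$, and then to $(Z^*,s^*)$. The first segment has length at most $v^2/m$, and $|y|$ does not increase along it. On the second segment, $|y|$ is largest at an endpoint. By \eqref{eq:g} and \eqref{eq:plusone}, $g$ is at most $Cg(y)$ on the whole path. Thus
\[
|G^*-G|\le Cg(y)\{\min(1,\Lambda v^2/m)+|u|\}.
\]
As $\min(1,x)\le x^{(p-1)/2}$, we obtain
\begin{equation}\label{eq:increment}
\sqrt m\,|v|\,|G^*-G|\le Cg(y)\{e_m|v|^p+v^2\},\qquad e_m=B(\Lambda).
\end{equation}
This proves (i).

If $|G|\le Cg/\Lambda$, the minimum above may be replaced by
\[
\min(1/\Lambda,\Lambda v^2/m)\le\Lambda^{-1}(\Lambda|v|/\sqrt m)^{p-1}.
\]
Then \eqref{eq:increment} holds with $e_m=(\Lambda/\sqrt m)^{p-2}$. So $e_m\to0$ under either hypothesis of (ii).

Fix $b$. By \eqref{eq:increment}, the event $|v|>b$ contributes at most $C\{b^{2-p}+o(1)\}\gamma$ to \eqref{eq:stein}. For $|v|\le b$, make the two moves in the opposite order. The move in $z$ changes $y$ by at most $2b/\sqrt m\le1/\Lambda$, so $g\le Cg(y)$ on this path too. Apply Taylor's formula to that move and the previous bound to the move in $s$. This gives
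\[
\sqrt m\,v(G^*-G)=\frac{m}{m+1}v^2G_z(Z,s)+O\Big(\frac{\Lambda b^3}{\sqrt m}+e_mb^p\Big)g(y).
\]
Moreover $\EE_0[v^2;|v|\le b]=1+\bar\xi^2+O(b^{2-p})$. By \eqref{eq:sQ}, the term in $\bar\xi^2$ contributes $o(\gamma)$. Letting $m\to\infty$ and then $b\to\infty$ proves (ii).

In case (iii), Taylor's formula can fail only if $|y-\lambda|\le2b/\sqrt m$. The additional error is then at most $Cb^2$, and this event has probability $o(\gamma)$.
\end{proof}

Fix a smooth function $0\le\chi\le1$, supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. Suppose that $\psi$ is smooth and
\begin{equation}\label{eq:psi}
\Lambda|\psi|+|\psi'|\le Cg,\qquad|y\psi'|+|\psi''|\le C\Lambda g .
\end{equation}
Then Lemma~\ref{lemma:stein}(ii) applies to $G=\chi(s)\psi(y)$. Together with \eqref{eq:sQ}, it gives
\begin{equation}\label{eq:steinpsi}
\EE\psi'(y)=\EE[Z\chi(s)\psi(y)]+o(\gamma).
\end{equation}

\subsection{Removing the smoothing}
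We claim that, for large $m$,
\begin{equation}\label{eq:gamma}
\gamma\le C\,\PP(A).
\end{equation}
If $\lambda\le10$, this follows from part (a). If $|\delta|>2\Lambda$, it follows from $\liminf\PP(A)\ge1/2$, since $A$ occurs when $Z\delta>0$ and $0<s<2$.

Otherwise take $\psi(y)=yg(y)/(\Lambda^2+y^2)$. It satisfies \eqref{eq:psi}, because $g'=200yg(1-g)$ and $|y|(1-g)\le C\Lambda$. For $\lambda>10$,
\[
\psi'=\frac{\Lambda^2-y^2}{(\Lambda^2+y^2)^2}\,g+\frac{200y^2}{\Lambda^2+y^2}\,g(1-g)\ \ge\ -\frac{g}{100}+16g\,1\{\lambda/2\le|y|\le\lambda\}.
\]
On the support of $\chi$ we have $|Z|\le2|y|+2\Lambda$, so $|Z\chi\psi|\le3g$. By \eqref{eq:steinpsi}, $Q(\lambda/2\le|y|\le\lambda)\le1/4$ for large $m$. Also $Q(|y|<\lambda/2)\le2e^{-75\lambda^2+24\Lambda^2}\le1/4$. Hence $\PP(A)\ge\gamma Q(A)\ge\gamma/2$, which proves \eqref{eq:gamma}.

By \eqref{eq:gamma}, $\PP(\,\cdot\mid A)\le CQ(\cdot)$. Part (b) now follows from \eqref{eq:swap} and the bound on $\PP(\Omega^c)$. Part (c) follows from \eqref{eq:sQ}. \qed

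\section{Proofs of Theorems~\ref{theo:sign} and~\ref{theo:wide}}\label{app:upper}

We keep the notation of Appendix~\ref{app:lemma}.

\begin{proof}[Proof of Theorem~\ref{theo:sign}]
Here $B(\Lambda)\to0$. Let $U=U^S(y,\delta/s)$ be the pivot at the true mean. We prove that, for each $x\in(0,1)$,
\begin{equation}\label{eq:joint}
\PP(U\le x,\,A_\pm\mid A)-x\,\PP(A_\pm\mid A)\to0 .
\end{equation}
This implies the theorem. If $|\delta|/\Lambda\to\infty$, then $y$ is selected with the sign of $\delta$ with probability tending to one. In that case $U=\tPhi({\rm sign}(\delta)Z)+o_P(1)$, and \eqref{eq:joint} follows. So assume $|\delta|\le C\Lambda$. We allow either sign of $\delta$, and by reflection it is enough to treat $A_+$.

\emph{The boundary has little mass.} Fix a smooth nondecreasing $\zeta$ that is zero on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\zeta'\ge1$ on $[-1,1]$. For fixed $\eta\in(0,1)$, let
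\[
\psi(y)=\frac\eta\Lambda\,\zeta\Big(\frac{\Lambda(y-\lambda)}{\eta}\Big)\frac{\Lambda^2}{\Lambda^2+y^2}.
\]
By \eqref{eq:g}, $g\ge1/C$ on the support of $\psi$. So \eqref{eq:psi} holds, with a constant depending on $\eta$. With $C$ independent of $\eta$,
\[
|Z\chi\psi|\le C\eta g,\qquad\psi'\ge\tfrac12\,1\{|y-\lambda|\le\eta/\Lambda\}-C\eta g .
\]
Now \eqref{eq:steinpsi} gives $\PP(|y-\lambda|\le\eta/\Lambda)\le C\eta\gamma+o(\gamma)$. As $\eta$ is arbitrary and $\Lambda\ll\sqrt m$, the condition in Lemma~\ref{lemma:stein}(iii) holds.

\emph{Moments of the pivot.} Put $t=z/s$ and $a=\lambda-\delta/s$. Then $y>\lambda$ means $t>a$, and there $U=\tPhi(t)/\tPhi(a)$. On the support of $\chi$ we have $|a|\le C\Lambda$. Let $r=\tPhi/\phi$ be Mills' ratio. It is decreasing, $1/r(t)\le1+t_+$, and $|tr(t)-1|\le t^{-2}$ for $t>0$. Fix an integer $k\ge1$ and set
\[
f(t,a)=r(t)(1-U^k)\,1\{t>a\}.
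\]
This function is continuous. On $t>a$,
\[
f_t-tf=(k+1)U^k-1,\qquad f_a=-kU^k\frac{r(t)}{r(a)},\qquad f_{tt}=f+tf_t-\frac{k(k+1)U^k}{r(t)} .
\]
Since $1-U\le\Phi(t)$, we have $0\le f\le k\Phi(t)r(t)\le C/(1+|t|)$. So $f$, $tf$, $f_t$ and $f_a$ are bounded.

We also have $|tf_t|+|f_{tt}|\le C\Lambda$. For $a<t\le a_++1$ this holds because $|t|\le C\Lambda$. For larger $t$, use
\[
f_t=(tr(t)-1)(1-U^k)+kU^k,\qquad tU\le te^{-(t-a_+)^2/2}\le a_++1 .
\]

Let $G=\chi(s)f(t,a)$. On its support $g\ge1/2$, and $|G_s|\le C(f+|tf_t|+|\delta f_a|)\le C\Lambda$. So Lemma~\ref{lemma:stein}(iii) applies, and gives $\EE[\chi(s)(f_t/s-stf)]=o(\gamma)$. By \eqref{eq:sQ} and \eqref{eq:gamma},
\[
\EE\big[\{(k+1)U^k-1\}1_{A_+}\big]=o(\PP(A)).
\]
This holds for every $k$. The method of moments on $[0,1]$ gives \eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:wide}]
Let $h(y)=\min\{1,(|y|-\lambda)_+\}$ and $G(z,s)=\chi(s)h(y)\tanh z$. This satisfies the conditions of Lemma~\ref{lemma:stein}(i), since $g\ge1/2$ on its support and $|yh'(y)|\le\Lambda$. We have $z\tanh z\ge|z|-1$ and $B(\Lambda)\le1+B(\lambda)$. With \eqref{eq:gamma}, this gives
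\[
\EE\big[|Z|h(y)\chi(s)\ \big|\ A\big]\le C_1\{1+B(\lambda)\},
\]
where $C_1=C_1(p,M)$. If the interval misses $\mu$ and $3/4\le s\le3/2$, then $|Z|h(y)\chi(s)\ge3C\{1+B(\lambda)\}/(4\alpha)$. Take $C=4C_1/3$, and apply Markov's inequality and Lemma~\ref{lemma:one}(c).
\end{proof}

\section{Proof of Theorem~\ref{theo:TN}}\label{app:TN}

We use Theorem 2.3 of \citet{JSW}. For independent copies $\xi_j$ of a variable with mean zero and variance one, let $d=\sqrt m/(m\EE|\xi|^p)^{1/p}$. Then, with an absolute implied constant,
\[
\PP\Big(\sum\xi_j\ge x\big(\textstyle\sum\xi_j^2\big)^{1/2}\Big)=\tPhi(x)\big\{1+O\big((1+x)^p/d^p\big)\big\},\qquad0\le x\le d .
\]
Here $d\ge M^{-1/p}\lambda_{TN}$. With $T=Z/s$, the self-normalized sum equals $T/\sqrt{1+T^2/m}$. Since $\lambda_{TN}\le m^{1/6}$, it follows that
\begin{equation}\label{eq:JSW}
\PP(\pm T>x)\sim\tPhi(x)\qquad\text{for }0\le x\ll\lambda_{TN}.
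\end{equation}

\begin{proof}[Proof of part (a)]
Assume $\delta\ge0$, and let
\[
w=\frac{\tPhi(\lambda-\delta/s)}{\tPhi(\lambda-\delta/s)+\tPhi(\lambda+\delta/s)} .
\]
Put $V=wU$ on $A_+$ and $V=1-(1-w)U$ on $A_-$. The interval $I^{TN}$ covers exactly when $\alpha/2\le V\le1-\alpha/2$. It suffices to show that $w-\PP(A_+\mid A)\to0$ in probability given $A$. For then \eqref{eq:joint} shows that $V$ is asymptotically uniform.

For bounded $\lambda$, the central limit theorem gives this. So let $\lambda\to\infty$, and note that $A_\pm=\{\pm T>\lambda\mp\delta/s\}$. Apply Lemma~\ref{lemma:one}(c) to the row and to the centred row. For fixed $\eta>0$ and $x\ll\sqrt m$, it shows that $\{|s-1|>\eta\}$ makes up a vanishing fraction of both $A$ and $\{|T|>x\}$.

Suppose that $\lambda\delta\to c<\infty$. On $|s-1|\le\eta$, the event $A_\pm$ lies between two events of the form
\begin{equation}\label{eq:sandwich}
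\{\pm T>\lambda\mp(c+O(\eta))/\lambda\}
\end{equation}
with nonrandom thresholds. Using \eqref{eq:JSW} and letting $\eta\to0$, we get $\PP(A_\pm)\sim e^{\pm c}\tPhi(\lambda)$. Both $w$ and $\PP(A_+\mid A)$ therefore tend to $1/(1+e^{-2c})$.

Suppose instead that $\lambda\delta\to\infty$. Then $\PP(A_-)\le\PP(T<-\lambda)\sim\tPhi(\lambda)$. For every fixed $c$ and large $m$,
\[
\PP(A_+)\ge\PP(T>\lambda-c/\lambda,\ s\le2)\sim e^c\tPhi(\lambda).
\]
So $\PP(A_+\mid A)\to1$, and $w\to1$ as well.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\eta=(\lambda_{TN}/\lambda)^{1/2}\to0$, $z=m^{1/p}$ and $\mu_0=\eta z/(2m)$. Let $F_1$ put mass $\eta/m$ at $z$, and otherwise be $N(-\mu_0,1)$. Its variance tends to one, and its $p$th absolute central moment tends to that of $N(0,1)$, which is below $2$. So $F_1\in\FF$ for large $m$. Its mean is at least $\mu_0$. Put $\delta_0=\sqrt m\,\mu_0$, so that $\lambda\delta_0=1/(2\eta)\to\infty$.

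By Lemmas~\ref{lemma:BH} and~\ref{lemma:one}(a), $\PP(\lambda_1<\lambda/2\mid1\in E)\to0$. So it is enough to treat $A=\{|y|>\lambda'\}$, uniformly over $\lambda'\in[\lambda/2,\lambda]$. Let $H$ be the event that no replicate equals $z$ and $1/2\le s\le2$. By Lemma~\ref{lemma:one}(b) and (c),
\[
\PP(H^c\mid A)\le C\eta+me^{-m/C}+o(1)\to0 .
\]
When no replicate equals $z$, the row is Gaussian with mean $-\mu_0$, and $\bar X$ is independent of $s$. Condition on $s$ and use
\begin{equation}\label{eq:ratio}
\tPhi(x+d)\le e^{-2xd}\,\tPhi(x-d),\qquad x,d\ge0 .
\end{equation}
This gives $\PP(A_+\cap H)\le e^{-\lambda'\delta_0}\PP(A_-\cap H)$. Hence $\PP(A_-\cap H\mid A)\to1$.

On $A_-\cap H$, the true value $\nu=\mu_1/\se$ is at least $\delta_0/2$. By \eqref{eq:ratio},
\[
U^{TN}(y,\nu)\le\frac{\tPhi(\lambda'+\nu)}{\tPhi(\lambda'-\nu)}\le e^{-\lambda'\delta_0}<\frac\alpha2
\]
for large $m$. So the interval misses $\mu_1$.
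\end{proof}

\begin{proof}[Proof of \eqref{eq:skew}]
For a fixed distribution with finite fourth moment and skewness $\beta$, Theorem 1.2 of \citet{Wang} gives
\[
\PP(\pm T>x)\sim\tPhi(x)\exp\{\mp\beta x^3/(3\sqrt m)\}\qquad\text{for }0\le x=O(m^{1/6}).
\]
Use this in place of \eqref{eq:JSW} to evaluate the events \eqref{eq:sandwich}, with $c=\frac12\log(2/\alpha)$. We obtain $\PP(A_+)/\PP(A_-)\to(2/\alpha)\exp(-2\beta L^3/3)$. On $A_-$ the pivot $U^{TN}$ is at most $1-w$, which tends in conditional probability to $1/(1+2/\alpha)<\alpha/2$. The coverage is therefore at most $\PP(A_+\mid A)+o(1)$.
\end{proof}

\end{document}
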